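# The Critical Speed Ratio for Unique Eco-Driving of Regenerative Vehicles under a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract**—An eco-driving controller saves energy by letting the speed vary inside a window. This paper determines how wide the window can be if the optimal speed profile is to be unique on every road. We use the continuous-time model of Padilla, Weiland and Donkers, with friction and nonzero Ohmic losses, constant positive speed bounds and no force bounds. For powertrains that can recover braking energy, the answer is a constant $\rho_*$, defined by a Riccati equation, with $1.70<\rho_*<1.71$. If the ratio of the speed bounds is at most $\rho_*$, the problem with a feasible deadline has exactly one solution, although it need not be convex. The problem with an exact arrival time then has exactly one Karush-Kuhn-Tucker point, provided that this time is no later than that of a least-energy trip. For every larger ratio, there are such a vehicle and a smooth, arbitrarily gentle road on which both problems have exponentially many global solutions.

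**Index Terms**—Automotive control, optimal control, nonconvex optimization, comparison principles.

## I. INTRODUCTION

A vehicle on a hilly road can save energy by gaining speed downhill and giving it up on the next climb. Eco-driving controllers plan this by solving an optimal control problem [1], [2]. The designer of such a controller does not choose the road, but does choose the speed window $[\underline v,\bar v]$. The problem is usually solved by local methods, such as Pontryagin's principle [3] or sequential quadratic programming [1], [4]. It is therefore natural to ask which windows make the solution unique, whatever the road.

Most existing guarantees come from convex reformulations or exact relaxations [5]–[8]. Uniqueness on steep tracks is also known for trains whose cost is the mechanical traction work [9]. The model of Padilla, Weiland and Donkers [1] combines a position-dependent grade with friction and Ohmic losses, and this obstructs both usual routes to convexity. In the time domain, the grade is an arbitrary nonlinear function of the state. In the distance domain, the friction loss is concave in the kinetic energy.

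For an Euler discretization of this model, [1, Theorem 1] asserts uniqueness without any condition on the window. Its proof needs the terminal multipliers to be determined uniquely by the boundary data, which is not established there. We do not use that theorem, and we show that its continuous-time analogue is false. To our knowledge, the role of the window has not been studied.

This paper makes three contributions, all for $0<\underline v<\bar v$, nonzero Ohmic losses and unbounded force. We call a trip *hurried* if it must end no later than a least-energy trip with free arrival time.

1. For regenerative vehicles and $\bar v/\underline v\le\rho_*\approx1.70$, every hurried trip has exactly one Karush-Kuhn-Tucker (KKT) point. No bound on the grade, curvature or length of the road is needed.
2. The same conclusion holds under a vehicle-dependent inequality. For the truck in [1], it permits a window of 10–95 km/h.
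3. The constant $\rho_*$ is optimal. For any larger ratio, a suitable regenerative vehicle on a suitable periodic road has hurried trips over $2n$ periods with at least $\binom{2n}{n}$ global solutions.

The proofs adapt known ideas. Distance and kinetic energy are standard coordinates, as is a constant price on travel time [4], [5]. Uniqueness rests on comparison for cooperative systems [10] and on invariant cone fields [11]. Nonuniqueness rests on the sweeping principle of McNabb and Serrin, see [12], and is related in spirit to the nonuniqueness argument of [13]. The new ingredient is a change of costate that makes the optimality system cooperative on all roads at once, up to the exact threshold.

## II. CONTINUOUS-TIME PROBLEM FORMULATION

### A. The Eco-Driving Problem

Following [1], we consider

$$
\begin{aligned}
\min_{u\in L^2}\quad&\int_0^T\big(\beta_0v^2+\beta_1vu+\beta_2u^2\big)\,dt\\
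\text{subject to}\quad& m\dot v=u-\sigma_dv^2-mg\big(\sin\alpha(s)+c_r\cos\alpha(s)\big),\\
&\dot s=v,\qquad \underline v\le v\le\bar v,\\
&s(0)=0,\quad s(T)=L,\quad v(0)=v_o,\quad v(T)=v_f .
\end{aligned}\tag{1}
$$

A *vehicle* is a choice of $m,\beta_2>0$ and $\beta_0,\beta_1,\sigma_d,c_r\ge0$. A *road* is a measurable grade $\alpha$. Throughout, $0<\underline v<\bar v$ and $v_o,v_f\in[\underline v,\bar v]$. In (1) we assume $L/\bar v<T<L/\underline v$, since otherwise at most one profile is feasible. In the *deadline problem*, the vehicle may arrive at any time up to $T$, where $T>L/\bar v$.

A vehicle is *regenerative* if

$$\beta_1^2\ge4\beta_0\beta_2. \tag{2}$$

This says that the consumed power is nonpositive for some force $u$. It holds for every powertrain of this form that can recover energy.

### B. Reformulation in the Distance Domain

Let $E=v^2/2$ be a function of $s$, with bounds $\underline E$ and $\bar E$. Define

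$$
b=\frac{\beta_0}{\beta_2m^2},\qquad c=\frac{\beta_1}{\beta_2m},\qquad \sigma=\frac{\sigma_d}{m},\qquad G=g(\sin\alpha+c_r\cos\alpha).
$$

Then (2) reads $c^2\ge4b$. With $p=u/(mv)$, the dynamics become

$$E'=vp-2\sigma E-G. \tag{3}$$

Let $\mathcal A$ be the convex set of profiles $E\in H^1(0,L)$ that meet the speed bounds and the boundary speeds. Each such profile determines $p\in L^2$ by (3). As in [1], we drop the terms fixed by the boundary data and the road. The energy, divided by $\beta_2m^2$, and the travel time are then

$$
J(E)=\int_0^L\big(bv+2\sigma cE+vp^2\big)\,ds,\qquad \mathcal T(E)=\int_0^L\frac{ds}{v}.
$$

Problem (1) is to minimize $J$ over $\mathcal A$ subject to $\mathcal T=T$. The trip is *hurried* if $T\le\mathcal T(E_0)$ for some minimizer $E_0$ of $J$ over $\mathcal A$.

For a time price $\lambda\in\mathbb R$, let $J_\lambda=J+\lambda\mathcal T$. This functional is coercive and weakly lower semicontinuous on $\mathcal A$, and $\mathcal T$ is weakly continuous. Hence all the minima considered below exist. The same compactness shows that a minimizer of $J_\lambda$ varies continuously with $(\lambda,c)$, in the uniform norm, on any set of parameters where it is unique.

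A profile $E$ is *$\lambda$-stationary* if $DJ_\lambda(E)[\tilde E-E]\ge0$ for all $\tilde E\in\mathcal A$. A *KKT point* of (1) is a feasible profile that is $\lambda$-stationary for some real $\lambda$. Since $L/\bar v<T<L/\underline v$, admissible variations of a feasible profile can both raise and lower $\mathcal T$ to first order. The multiplier rule therefore shows that every local minimum of (1) is a KKT point.

Differentiation gives $DJ_\lambda(E)[e]=2\int(pe'+f_\lambda e)\,ds$, where

$$
f_\lambda(E,p)=\frac{b-p^2-\lambda/v^2}{2v}+\sigma(c+2p).
$$

Thus $p$ acts as the costate, and a $\lambda$-stationary profile satisfies, in the sense of distributions,

$$
p'\le f_\lambda\ \text{ on }\{E<\bar E\},\qquad p'\ge f_\lambda\ \text{ on }\{E>\underline E\}. \tag{4}
$$

**Remark 1.** A narrow window does not make $J$ convex. At a constant interior profile with $p=0$, the second variation is $\int\big(2e'^2/v+(8\sigma^2v^2-b)e^2/v^3\big)ds$. On long roads it is indefinite whenever $b>8\sigma^2v^2$.

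## III. THE CRITICAL SPEED RATIO

This section defines $\rho_*$ and builds the function from which the new costate is obtained.

### A. Definition of the Constant

Consider the Riccati equation

$$(1-q^2)\,y'=2y^2-4qy+1-q^2. \tag{5}$$

Let $y_0$ be its solution with $y_0(0)=0$. Let $y_1$ be its solution on $[\frac13,1)$ with $y_1(q)>q$ and $y_1(q)\to2$ as $q\to1$. We define $q_*\in[\frac13,\frac12]$, $R$ and $\rho_*$ by

$$
2y_0(q_*)y_1(q_*)=1-q_*^2,\qquad R=\rho_*^2=\frac{y_1(q_*)}{y_0(q_*)}. \tag{6}
$$

**Lemma 1.** *These objects exist and are unique. The function $y_0$ is increasing and concave on $[0,\frac12]$, and $\frac32\le y_1'\le3$. Moreover, $Ry_0'(q_*)=y_1'(q_*)$ and $2.89<R<2.91$. In particular, $1.70<\rho_*<1.71$.*

*Proof.* The function $\xi=q-y_0$ solves $(1-q^2)\xi'=2(q^2-\xi^2)$. By comparison, it exists on $[0,\frac12]$ and $0\le\xi\le q$. Hence $0\le\xi'\le2q^2/(1-q^2)\le\frac23$. It follows that $q^2-\xi^2$, and therefore $\xi'$, is nondecreasing. So $y_0$ is increasing and concave.

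Integrating the bound on $\xi'$ gives the upper bound in

$$
\tfrac23q^3+\tfrac25q^5\le\xi\le\tfrac23q^3+\tfrac25q^5+\tfrac25q^7. \tag{7}
$$

That bound implies $\xi\le q^3$. Thus $\xi'\ge2q^2+2q^4$, which gives the lower bound.

For $y_1$, put $x=1-q\in(0,\frac23]$ and $\eta=y_1-q$. Equation (5) becomes

$$N[\eta]:=x(2-x)\eta_x+2\eta^2-2(1-x)^2=0.$$

With $Q=1-\frac23x+\frac1{18}x^2+\frac7{270}x^3$, expansion gives

$$
\frac{N[Q+tx^4]}{x^4}=\Big(-\frac{19}{135}+\frac{7x}{1215}+\frac{49x^2}{36450}\Big)+t\,(8-4x+4Q)+2t^2x^4 .
$$

The first bracket lies in $[-0.141,-0.136]$ and the second in $[7.5,12]$. The expression is therefore negative for $t=\frac1{100}$ and positive for $t=\frac1{50}$. Solutions started between these two barriers at $x=\varepsilon$ stay between them as $x$ grows. A limit along a sequence $\varepsilon\to0$ gives a solution with

$$Q+\tfrac1{100}x^4\le\eta\le Q+\tfrac1{50}x^4\le1. \tag{8}$$

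The distance between two positive solutions is nonincreasing in $x$, so only one tends to $1$ as $x\to0$.

Now $y_1'=1+2(\eta^2-q^2)/(1-q^2)\le3$. Since $\eta\ge1-\frac23x+\frac1{18}x^2$,

$$\eta^2-\tfrac14(1+3q^2)\ge x\big(\tfrac16-\tfrac7{36}x-\tfrac2{27}x^2\big)\ge0,$$

and this gives $y_1'\ge\frac32$.

The bounds (7) and (8) yield the following enclosures.

| $q$ | $y_0(q)$ | $y_1(q)$ | $1-q^2$ |
|---|---|---|---|
| 0.43 | [0.3700, 0.3712] | [1.0739, 1.0750] | 0.8151 |
| 0.44 | [0.3753, 0.3767] | [1.0896, 1.0907] | 0.8064 |

The increasing function $2y_0y_1-(1-q^2)$ thus has exactly one zero $q_*$, and $q_*\in(0.43,0.44)$. By (5),

$$
\Big(\log\frac{y_1}{y_0}\Big)'=(y_1-y_0)\Big(\frac2{1-q^2}-\frac1{y_0y_1}\Big).
$$

This vanishes at $q_*$, which proves $Ry_0'(q_*)=y_1'(q_*)$. By the table, it lies in $[-0.05,0]$ on $[0.43,q_*]$, and $y_1/y_0\in[2.893,2.906]$ at $0.43$. The bounds on $R$ follow. $\square$

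### B. A Function That Serves All Speeds in the Window

Let $W$ be the odd function with

$$
W=Ry_0\ \text{ on }[0,q_*],\qquad W=y_1\ \text{ on }[q_*,1),\qquad W=\tfrac12(3q+1)\ \text{ on }[1,\infty).
$$

By Lemma 1, $W$ is continuous, is $C^1$ except at $\pm1$, and satisfies $\frac32\le W'\le3$. It is smooth near $0$ because $y_0$ is odd.

**Lemma 2.** *Let $d=\max(|q|-1,0)$. For $1/R\le v^2\le1$ and $q\ne\pm1$,*

$$H_0:=(1-q^2)(W'-v^{-2})+4qW-2v^2W^2\ge d^2 .$$

*Proof.* Since $H_0$ is even in $q$, take $q\ge0$.

For $q<1$, $H_0$ is concave in $v^2$, so it suffices to check $v^2=1/R$ and $v^2=1$. By (5), it vanishes at $v^2=1/R$ when $q\le q_*$, and at $v^2=1$ when $q\ge q_*$. Furthermore,

$$H_0\big|_{v^2=1/R}-H_0\big|_{v^2=1}=(1-1/R)\big(2W^2-R(1-q^2)\big).$$

The right-hand side increases with $q$ and vanishes at $q_*$ by (6). So in both ranges the other endpoint value is nonnegative.

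For $q>1$, $H_0$ decreases with $v$, and at $v=1$ it equals $q(q-1)\ge d^2$. $\square$

## IV. A UNIQUE SOLUTION UP TO THE CRITICAL RATIO

### A. A Change of Costate

Let $Y:\mathbb R\to\mathbb R$ be increasing, globally Lipschitz and $C^1$ outside a finite set. Assume that it has a zero $p_0$, that it is smooth near $p_0$, and that $\kappa=Y'(p_0)>0$. Define

$$
\begin{aligned}
H={}&(b-p^2)(Y'-v^{-2})+4pY-2v^2Y^2\\
&+2\sigma v\big((c+2p)Y'-4Y\big)+\lambda v^{-4}(3-v^2Y').
\end{aligned}\tag{9}
$$

The road does not appear in $H$.

**Lemma 3.** *Suppose that, for $\lambda=\lambda_1$, we have $H\ge0$ for all $v\in[\underline v,\bar v]$ and all $p$ outside that finite set. If $E_i\in\mathcal A$ is $\lambda_i$-stationary for $i=1,2$ and $\lambda_2\le\lambda_1$, then $E_2\le E_1$.*

*Proof.* Put

$$\psi(p)=(p-p_0)\exp\int_{p_0}^p\Big(\frac{\kappa}{Y(r)}-\frac1{r-p_0}\Big)dr .$$

Then $Y\psi'=\kappa\psi$, and $\psi'$ is positive and locally Lipschitz. As $Y$ grows at most linearly, $\psi$ maps $\mathbb R$ onto $\mathbb R$. The new costate is

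$$\theta=e^{\kappa E}\psi(p).$$

Regard $p$ as a function of $(E,\theta)$, write $f=f_{\lambda_1}$, and define the locally Lipschitz functions

$$w=e^{\kappa E}\psi'(p)>0,\qquad A(E,\theta)=vp-2\sigma E,\qquad F(E,\theta)=wf+\kappa\theta A .$$

The function $A$ increases with $\theta$. We have $\kappa\theta=wY$, and at fixed $\theta$,

$$\partial_Ep=-Y,\qquad \partial_Ew=Y'w,\qquad \partial_EA=p/v-2\sigma-vY .$$

The partial derivatives of $f(E,p)$ are $f_p=2\sigma-p/v$ and $f_E=(p^2-b+3\lambda_1/v^2)/(2v^3)$. Hence, except at finitely many values of $E$,

$$\partial_EF=w\big(Y'f+f_E+2Y(p/v-2\sigma)-vY^2\big)=\frac{wH}{2v}\ge0. \tag{10}$$

Suppose that $(s_a,s_b)$ is a component of $\{E_2>E_1\}$. Then $D=E_2-E_1$ vanishes at both ends. Inside, $E_1<\bar E$ and $E_2>\underline E$. Since $f_{\lambda_2}\ge f$, (4) gives

$$p_1'\le f(E_1,p_1),\qquad p_2'\ge f(E_2,p_2).$$

The right-hand sides are integrable. So each $p_i$ is the sum of a monotone and an absolutely continuous function, and is locally bounded on $(s_a,s_b)$. By (3), $E_i'=A(E_i,\theta_i)-G$. The chain rule, justified by mollifying $p_i$, now gives

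$$\theta_1'\le F(E_1,\theta_1)-\kappa G\theta_1,\qquad \theta_2'\ge F(E_2,\theta_2)-\kappa G\theta_2 .$$

By (10), $F(E_2,\theta_2)\ge F(E_1,\theta_2)$. Therefore $\Delta=\theta_2-\theta_1$ satisfies $\Delta'\ge\omega\Delta$ for some locally bounded $\omega$, so that $\Delta e^{-\int\omega}$ is nondecreasing. Fix any $s_c\in(s_a,s_b)$. Then either $\Delta\le0$ a.e. on $(s_a,s_c)$, or $\Delta\ge0$ a.e. on $(s_c,s_b)$.

Since $\partial_Ep=-Y(p)$ and $Y$ grows at most linearly, there is a constant $C$ with

$$|A(E_2,\theta_1)-A(E_1,\theta_1)|\le kD,\qquad k=C(1+|p_1|)\in L^1(0,L).$$

In the first case, $D'\le kD$ on $(s_a,s_c)$, and $D(s_a)=0$ forces $D(s_c)\le0$. In the second case, $D'\ge-kD$ on $(s_c,s_b)$, and $D(s_c)>0$ forces $D(s_b)>0$. Both are contradictions. $\square$

### B. Choice of the Function $Y$

We use either of two conditions:

- **(A)** the vehicle is regenerative and $\bar v/\underline v\le\rho_*$;
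- **(B)** $\beta_0\bar v^2\le\frac32\,\underline v^2\,(\beta_0+2\beta_1\sigma_d\underline v)$.

**Lemma 4.** *Under (A) or (B), there is a function $Y$ that meets the hypothesis of Lemma 3 for every $\lambda_1\ge0$.*

*Proof.* Choose units with $\bar v=1$, and put $K=2\sigma$. We take $Y(p)=V(q)$ with $q=p-K/3$, where $V$ is specified below and $\frac32\le V'\le3$. The last term of (9) is then nonnegative. Expanding the other terms gives

$$H\ge B_0+2KB_1+K^2B_2,$$

where

$$
\begin{aligned}
B_0&=(b-q^2)(V'-v^{-2})+4qV-2v^2V^2,\\
B_1&=\big(\tfrac c2v+(v-\tfrac13)q\big)V'-2(v-\tfrac13)V+\frac q{3v^2},\\
B_2&=\frac1{9v^2}+\big(\tfrac23v-\tfrac19\big)V'.
\end{aligned}
$$

Write $\gamma=\frac1{3v^2}-\frac32v+\frac12$.

*Condition (A).* If $b=0$, then (B) holds. So we may assume $b>0$ and choose the time unit such that $b=1$. Then $c\ge2$ and $\frac13<\frac1R\le v^2\le1$, which gives $|\gamma|\le\frac23$.

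Take $V=W$. Lemma 2 gives $B_0\ge d^2$. Also $B_2\ge\frac19+v-\frac16>\frac49$.

Replacing $c$ by $2$ and then $W'$ by $\frac32$ cannot increase $B_1$. Indeed, the coefficient of $W'$ is positive for $|q|<1$, and $W'=\frac32$ for $|q|>1$. Moreover, $W\le\frac32q$ for $q\le0$, and $W\le\frac32q+\frac12$ for $q>0$. Hence

$$
B_1\ge\tfrac32v+\gamma q\quad(q\le0),\qquad B_1\ge\tfrac12v+\tfrac13+\gamma q\quad(q>0).
$$

If $q\le0$ or $v\ge\frac23$, the relevant bound is at least $\frac23(1-|q|)$. If $q>0$ and $v<\frac23$, then $\gamma>0$ and $B_1>0$. In all cases $B_1\ge-\frac23d$, and so

$$H\ge\big(d-\tfrac23K\big)^2\ge0 .$$

*Condition (B).* Take $V=\frac32q$. Then

$$H\ge\Big(b\big(\tfrac32-v^{-2}\big)+\tfrac32cKv\Big)+\Big(a_1q^2+2\gamma qK+a_2K^2\Big),$$

with $a_1=v^{-2}+\frac92(1-v^2)>0$ and $a_2=\frac1{9v^2}+v-\frac16$. The first bracket is nondecreasing in $v$, and it is nonnegative at $\underline v$ by (B). The second is a positive definite quadratic form, since for $0<v\le1$,

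$$a_1a_2-\gamma^2=\frac2v-\frac32+6v-\frac32v^2-\frac92v^3\ge\frac12 .\qquad\square$$

### C. Uniqueness of the Solution

**Theorem 1.** *Suppose that (A) or (B) holds. Then the following statements hold on every road, for every length and all boundary speeds in the window.*

1. *For each $\lambda\ge0$ there is exactly one $\lambda$-stationary profile $E_\lambda$. It minimizes $J_\lambda$, and it is continuous and pointwise nondecreasing in $\lambda$.*
2. *For a hurried trip, problem (1) has exactly one KKT point. It is the unique global solution, and it equals $E_\lambda$ for some $\lambda\ge0$.*
3. *For every $T>L/\bar v$, the deadline problem has exactly one solution.*

*Proof.* A minimizer of $J_\lambda$ exists and is $\lambda$-stationary. Lemmas 3 and 4 give uniqueness and monotonicity, and continuity follows as in Section II-B. This proves the first statement.

Let $E$ be a KKT point of a hurried trip, with multiplier $\lambda$. If $\lambda<0$, Lemma 3 with $\lambda_1=0$ gives $E\le E_0$. Since $\mathcal T(E)=T\le\mathcal T(E_0)$, this forces $E=E_0$. So every KKT point belongs to the ordered family $(E_\lambda)_{\lambda\ge0}$. Two ordered profiles with the same travel time coincide, so there is at most one KKT point. A global solution exists and is a KKT point, which proves the second statement.

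If $T\ge\mathcal T(E_0)$, then $E_0$ is the only solution of the deadline problem. Otherwise, the second statement gives $\lambda\ge0$ with $\mathcal T(E_\lambda)=T$. Any other $E\in\mathcal A$ with $\mathcal T(E)\le T$ then satisfies

$$J(E)\ge J_\lambda(E)-\lambda T>J_\lambda(E_\lambda)-\lambda T=J(E_\lambda).\qquad\square$$

**Remark 2.** It is not necessary to know in advance whether a trip is hurried. Under (A) or (B), any KKT point with $\lambda\ge0$ is the unique global solution. The theorem also justifies bisection on $\lambda$, and it shows that an earlier deadline never lowers the optimal speed anywhere on the road.

## V. MULTIPLE SOLUTIONS ABOVE THE CRITICAL RATIO

In this section $G$ is smooth. Eliminating $p$ from (3) and $p'=f_\lambda$ gives the Euler-Lagrange equation

$$
E''=\Phi(s,E,E'):=\frac b2+\sigma cv+2\sigma r-G'+\frac{E'^2-r^2-\lambda}{2v^2},\qquad r=2\sigma E+G. \tag{11}
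$$

### A. A Stretch of Road with Two Crossing Barriers

**Lemma 5.** *Let $E$ be $\lambda$-stationary, let $\varphi\in C^2$, and let $s_0\in(0,L)$. If $E-\varphi$ has a local minimum at $s_0$ and $E(s_0)<\bar E$, then*

$$\varphi''(s_0)\le\Phi\big(s_0,E(s_0),\varphi'(s_0)\big).$$

*At a local maximum with $E(s_0)>\underline E$, the reverse inequality holds.*

*Proof.* By (4), $E'$ has bounded variation near $s_0$, and $E''\le\Phi(s,E,E')$ there in distributions. Thus $E'(s_0-)\ge E'(s_0+)$. The minimum gives $E'(s_0-)\le\varphi'(s_0)\le E'(s_0+)$, so these three numbers are equal. If the claimed inequality failed, $E-\varphi$ would be strictly concave near $s_0$, which is impossible at a minimum. The second statement is symmetric. $\square$

**Lemma 6.** *Let $\bar v/\underline v>\rho_*$, $b=1$ and $c=3$. There exist $\sigma>0$, $\lambda_0>0$, a smooth $G$ on an interval $I=[-\ell,\ell]$, and positive solutions $E^\pm$ of (11) on $I$ with $\lambda=\lambda_0$, such that:*

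1. *$E^+<\bar E$ on $I$, and $E^+<\underline E$ at both ends of a closed interval $I^+\subset I$ around $0$;*
2. *$E^->\underline E$ on $I$, and $E^->\bar E$ at both ends of a closed interval $I^-\subset I$ around $0$;*
3. *$E^+(0)>E^-(0)$.*

*Proof.* These inequalities are strict, so they survive small changes of $\sigma$ and $\lambda_0$. It therefore suffices to treat $\sigma=\lambda_0=0$. We first choose a speed profile and then fit a road to it.

Given an even, measurable function $v$ with values in the window, solve

$$
p'=\frac{b-p^2-\lambda/v^2}{2v},\qquad e'=v\chi+\frac pve,\qquad \chi'=-\frac pv\chi+\frac{p^2-b+3\lambda/v^2}{2v^3}\,e, \tag{12}
$$

with $(p,e,\chi)=(0,1,0)$ at $s=0$. The last two equations linearize (3) and $p'=f_\lambda$ in $(E,p)$. The function $e$ is even. For $b=1$ and $\lambda=0$, $p$ increases from $-1$ to $1$ along the real line. Where $v$ is constant and $e>0$, the quantity $y=-v^2\chi/e$ solves (5) as a function of $q=p$.

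Choose $\underline v<v_1<v_2<\bar v$ with $v_2^2/v_1^2>R$. Let $v=v_1$ while $|p|\le q_*$, and $v=v_2$ beyond. Then $y=y_0$ for $0\le p<q_*$. At $q_*$, it jumps to $(v_2/v_1)^2y_0(q_*)>y_1(q_*)$. From there on, $\zeta=y-y_1$ is positive and satisfies

$$(1-p^2)\frac{d\zeta}{dp}=2\zeta^2+4(y_1-p)\zeta\ge2\zeta^2 .$$

Since $\int^1dp/(1-p^2)=\infty$, $\zeta$ blows up before $p=1$. So $e$ has a zero, and this zero is simple because $(e,\chi)$ never vanishes. Hence $e<0$ on some interval $[\ell_1,\ell]$ with $0<\ell_1<\ell$.

Now replace $v$ by a smooth even function that is close to it in $L^1(I)$. Choose it strictly inside the window for $|s|\le\ell_1$. On $[\ell_1,\ell]$, let it stay in the closed window and attain both bounds. Solutions of (12) depend continuously on such $L^1$ changes, so $e$ stays negative on $[\ell_1,\ell]$.

Put $E^*=v^2/2$ and $G=vp-(E^*)'$. Then $E^*$ solves (11). Let $E^\pm$ be the solutions with $E^\pm(0)=E^*(0)\pm\varepsilon$ and zero costate at $0$. Uniformly on $I$,

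$$E^\pm=E^*\pm\varepsilon e+o(\varepsilon).$$

For small $\varepsilon>0$, both lie strictly inside the window for $|s|\le\ell_1$, and $E^+<E^*<E^-$ for $\ell_1\le|s|\le\ell$. All three properties follow. $\square$

### B. Exponentially Many Global Solutions

**Theorem 2.** *Let $\bar v/\underline v>\rho_*$ and $\delta>0$. There exist a regenerative vehicle with all parameters positive, a smooth $\Lambda$-periodic road with $|\alpha|,|\alpha'|\le\delta$, and a time $T_1$ with the following property. For every $n\ge1$, the trip*

$$L=2n\Lambda,\qquad T=nT_1,\qquad v_o=v_f=\bar v$$

*is hurried, and at least $\binom{2n}{n}$ different profiles are global solutions of both (1) and the deadline problem.*

*Proof.* Start from Lemma 6. For $\mu\in\mathbb R$, use the parameters

$$b=1,\qquad c_\mu=3+\max(-\mu,0),\qquad \lambda_\mu=\lambda_0+\max(\mu,0).$$

All these vehicles are regenerative, and all these prices are positive. Write $J^\mu$ and $\Phi_\mu$ for the corresponding $J_\lambda$ and $\Phi$. Since $\sigma>0$, $\Phi_\mu$ is strictly decreasing in $\mu$. It tends to $\mp\infty$ as $\mu\to\pm\infty$, uniformly for $s\in I$, speeds in the window and bounded $E'$.

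*Step 1: Extreme parameters.* Let $E$ be stationary for $J^M$ on any trip that contains $I$. If $E>E^+$ fails somewhere on $I^+$, then $E-E^+$ has a nonpositive minimum in the interior of $I^+$. There $E\le E^+<\bar E$, so Lemma 5 gives $(E^+)''\le\Phi_M$. This is impossible for large $M$. By this and the symmetric argument, we can fix $M>0$, depending only on the data of Lemma 6, such that stationary profiles satisfy

$$E>E^+\text{ on }I^+\ \text{ if }\mu=M,\qquad E<E^-\text{ on }I^-\ \text{ if }\mu=-M. \tag{13}$$

*Step 2: Separating climbs.* Translate $I$ into $(1,\Lambda-1)$ for a large $\Lambda$. Extend $G$ to a smooth $\Lambda$-periodic function that equals a constant $\Gamma$ on $[-1,1]$. We claim that, for large $\Gamma$ and all $|\mu|\le M$, every stationary profile on $[0,2n\Lambda]$ has $E(j\Lambda)=\bar E$ for $0<j<2n$.

Suppose not, and take $\varphi=\bar E-(\bar E-\underline E)(s-j\Lambda)^2$. Then $E-\varphi$ has a negative minimum in $(j\Lambda-1,j\Lambda+1)$, and $E<\bar E$ at that point. Lemma 5 gives $-2(\bar E-\underline E)\le\Phi_\mu$. By (11), the right-hand side tends to $-\infty$ as $\Gamma\to\infty$, uniformly in $|\mu|\le M$, $j$ and $n$. This proves the claim, and we fix such a $\Gamma$.

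*Step 3: A tie on one period.* Consider $[0,\Lambda]$ with $v_o=v_f=\bar v$. Suppose that $J^\mu$ has a unique minimizer $U_\mu$ for every $|\mu|\le M$. Then $U_\mu$ is continuous in $\mu$.

By (13), $\min_{I^+}(U_\mu-E^+)$ is positive at $\mu=M$. If it vanished for some $\mu>0$, the contact point would be interior to $I^+$ and below $\bar E$. At that point Lemma 5 would give

$$(E^+)''\le\Phi_\mu<\Phi_0=(E^+)'',$$

which is absurd. Hence $U_0\ge E^+$ on $I^+$. In the same way, starting from $\mu=-M$, we get $U_0\le E^-$ on $I^-$. At the centre of $I$, these two inequalities contradict the third property in Lemma 6.

So for some $|\mu|\le M$, the functional $J^\mu$ has two different minimizers $E_a$ and $E_b$. Fix this $\mu$ and put $T_1=\mathcal T(E_a)+\mathcal T(E_b)$.

*Step 4: Concatenation.* By Step 2, the minimum of $J^\mu$ on $[0,2n\Lambda]$ is $2n$ times its minimum on one period. Every concatenation of copies of $E_a$ and $E_b$ attains it. The $\binom{2n}{n}$ concatenations with $n$ copies of each have travel time $T=nT_1$, so they all solve (1). Since $\lambda_\mu>0$, they also solve the deadline problem.

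If $E$ is one of them and $E_0$ minimizes $J$, then

$$J(E)+\lambda_\mu T\le J(E_0)+\lambda_\mu\mathcal T(E_0)\le J(E)+\lambda_\mu\mathcal T(E_0).$$

So the trip is hurried.

*Step 5: Flattening the road.* Replace $E(s)$ by $E(\varepsilon s)$, $G(s)$ by $\varepsilon G(\varepsilon s)$, and $(\sigma,c,b,\lambda)$ by $(\varepsilon\sigma,\varepsilon c,\varepsilon^2b,\varepsilon^2\lambda)$. This divides lengths and times by $\varepsilon$ and multiplies $J_\lambda$ by $\varepsilon$. It preserves the window and (2). Take $c_r=\varepsilon$ and solve

$$G=g\sqrt{1+c_r^2}\,\sin(\alpha+\arctan c_r)$$

for $\alpha$ near zero. For small $\varepsilon$, the result is smooth and periodic, with $|\alpha|,|\alpha'|\le\delta$. Any choice of $m,\beta_2>0$ now determines the vehicle. $\square$

**Remark 3.** For exact arrival times, the restriction to hurried trips cannot be dropped from Theorem 1, however narrow the window. Choose units such that $v=1$ lies inside the window, and use $b=0$, $\lambda=-1$ and $v=1$ in (12). Then $\zeta=-\chi/e-p$ satisfies

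$$(1-p^2)\,d\zeta/dp=2\zeta^2+2(1-p^2),\qquad\zeta(0)=0,$$

so it again blows up before $p=1$. The rest of Lemma 6 and Steps 1–4 apply with $\lambda_0=-1$, apart from the claims about the deadline and about the trip being hurried. They give multiple global solutions of (1) for a vehicle that satisfies (2) and (B).

## VI. NUMERICAL EXAMPLES

### A. A Heavy-Duty Vehicle

The truck in [1, Table II] has, in SI units, $\beta_0=0.292$, $\beta_1=1.005$, $\beta_2=2.652\times10^{-4}$, $\sigma_d=3.1246$ and $m=15950$. It is regenerative, since $4\beta_0\beta_2\approx3.1\times10^{-4}$. Its window of 60–80 km/h satisfies (A), and so would 60–102 km/h. This guarantee is unaffected by changes in payload, drag or rolling resistance.

Condition (B) uses the known air drag and allows much more. With $\underline v=10$ km/h it holds for $\bar v=95$ km/h. By Remark 1, $J$ is nonconvex in this window on suitable roads, since $b>8\sigma^2v^2$ below about 13.5 km/h.

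These statements cover all deadline problems and all hurried trips. We have not determined whether the particular fixed-time trip simulated in [1] is hurried.

### B. Vehicles with Little Air Drag

If $2\beta_1\sigma_d\underline v<0.92\,\beta_0$, condition (B) only allows ratios below $1.7$. For regenerative vehicles, (A) is then the stronger result. This is the regime of slow vehicles, whose driveline friction exceeds their air drag. The vehicles of Theorem 2 necessarily violate (B). Thus $\rho_*$ is the exact limit for the class of regenerative vehicles, while an individual vehicle may tolerate a wider window.

## VII. CONCLUSIONS

In the continuous-time model (1), with positive speed bounds and no force bounds, the deadline problem has a unique solution for all regenerative vehicles and all roads if and only if $\bar v/\underline v\le\rho_*\approx1.70$. The same threshold holds for hurried trips with an exact arrival time. Up to the threshold, such a trip has a single KKT point. Above it, the number of global solutions can grow exponentially with the length of the trip. Force bounds, trips that start from rest and time discretizations are not covered by these results.
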